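# Universal Perturbations under Log-Concave Noise: Classifier-independent Lower-Bounds with the Sharp Exponent $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much error a single fixed perturbation can force on all classifiers at once, when the two classes are translates of an arbitrary log-concave distribution on $\mathbb R^d$. We prove two results, valid for attacks in any norm. (1) If the attacker can bring the class means within Mahalanobis distance $\Delta\le1$, then one perturbation forces every classifier to have error at least $\frac12\exp(-\tilde O(\sqrt d)\Delta)$. Earlier estimates give $d$ in place of $\sqrt d$. (2) If the optimal input-dependent attack forces error $e^{-\ell}$, even just on linear classifiers, then one perturbation forces error $\exp(-\tilde O(\ell+\sqrt{d\ell}))$ on all classifiers, at a slightly larger noise level. Examples show that both exponents are optimal up to logarithmic factors. The proofs rest on a geometric theorem: an isotropic log-concave density shares mass $\exp(-\tilde O(\sqrt d))$ with each of its unit translates.

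## 1 Introduction

### 1.1 Context

The least adversarial error that a classifier can attain is governed by an optimal transport problem between the class-conditional distributions. In high dimension this problem can seldom be solved, and the optimal attack moves each input in its own way.

Dohmatob (2020, Corollary 1) obtained a simpler bound by allowing only translations. The optimal translation is *doubly universal*: it depends on neither the features of the input nor the classifier. The resulting bound is explicit for Gaussian classes with a common covariance.

We ask how large this bound must be beyond the Gaussian case, and how far it can lie below the true adversarial Bayes-optimal error. We answer both questions for log-concave noise, a class which contains the Gaussian, Laplace and exponential laws and the uniform law on any convex body.

### 1.2 Overview of related works

**Classifier-independent bounds.** Bhagoji et al. (2019) and Pydi and Jog (2020) expressed the optimal adversarial error as a transport cost. They showed that a translation is an optimal attack for Gaussian location models. Dohmatob (2020) added bounds under tail and moment conditions. The Wasserstein bound in the last two papers is vacuous for translated classes until the budget suffices to superpose them.

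**Universal perturbations.** These were introduced by Moosavi-Dezfooli et al. (2017). Analyses such as that of Dohmatob et al. (2022) fix a classifier and use the geometry of its decision regions.

**Overlap of translates.** For an isotropic log-concave density $f$, Eldan and Klartag (2008) proved $\int|\nabla f|\le Cd$. Thus a translation by $v$ moves $f$ by at most $Cd|v|$ in total variation. Eskenazis et al. (2026) deduce the rate $\sqrt d$ for an average direction. Such first-order estimates give no lower-bound on the overlap when $|v|$ is of constant order. In that regime the best general bound we know of is $e^{-Cd|v|}$, for $|v|$ below a small constant. It follows by dilation from the density estimates of Lovász and Vempala (2007).

**Methods we build on.** We use the moment-coordinate calculus from the proof of the logarithmic Brunn–Minkowski inequality (OpenAI, 2026; Liu et al., 2026), the stochastic localization of Eldan (2013), and the slicing and KLS theorems. The link between Brunn–Minkowski deficits and covariance matrices is due to Eldan and Klartag (2014). The flow in Section 4 is known in physics as the equation of Wetterich (1993). Our comparison argument follows the pattern of concavity maximum principles (Korevaar, 1983; Alvarez et al., 1997).

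### 1.3 Summary of our main contributions

- In Section 3.1 we bound from below the overlap between a log-concave density and its translates (Theorem 1). At constant distance, this improves the exponent from $d$ to $\sqrt d\log^4(2d)$.
- In Sections 3.2 and 3.3 we deduce a lower-bound on the adversarial error in terms of means and covariance alone (Theorem 2), and we bound the loss incurred by using only translations (Theorem 3).
- In Section 3.4 we show that both results are optimal up to logarithmic factors, for every attack norm.
- In Section 4 we prove the comparison principle behind Theorem 1. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Classification framework

The letters $c,C,C_0,\dots$ denote positive absolute constants. We write $|x|$ for the Euclidean norm, $|x|_Q^2=x^TQx$, and $\|\cdot\|_F$ for the Frobenius norm. A distribution is *isotropic* if it is centered with identity covariance.

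The noise $X$ has a log-concave density $f$ on $\mathbb R^d$ and covariance $\Sigma$. The labels $k\in\{1,2\}$ are equiprobable, and the features in class $k$ are distributed as $X+\mu_k$. Put $\mu=\mu_2-\mu_1$. The *overlap* is
$$\omega_X(v)=\int\min\{f(x),f(x-v)\}\,dx=1-\mathsf{TV}(X,X+v).$$
It is even, and log-concave by Prékopa's theorem. Hence it is nonincreasing along rays, starting from $\omega_X(0)=1$.

### 2.2 Models of adversarial attack

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a budget $\varepsilon\ge0$. The adversarial error of a Borel classifier is the probability that some point within distance $\varepsilon$ of the input receives the wrong label. Let $\mathsf{err}^*_\varepsilon(X)$ be its infimum over all classifiers. Let $\mathsf{err}^{\rm lin}_\varepsilon(X)$ be its infimum over halfspaces and constant classifiers.

Two points at distance at most $2\varepsilon$ can both be moved to their midpoint. So every coupling $(X_1,X_2)$ of the two classes gives
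$$\mathsf{err}^*_\varepsilon(X)\ge\tfrac12\,\mathbb P(\|X_1-X_2\|\le2\varepsilon).\tag{1}$$

A *universal attack* adds $z/2$ to class 1 and $-z/2$ to class 2, where $\|z\|\le2\varepsilon$. The best one forces on every classifier an error of at least
$$\mathsf{err}^{\rm univ}_\varepsilon(X):=\tfrac12\max_{\|z\|\le2\varepsilon}\omega_X(\mu-z).$$
This is the translation bound of Dohmatob (2020), with $z$ optimized and a budget of $\varepsilon$ for each class. Thus
$$\mathsf{err}^{\rm univ}_\varepsilon\le\mathsf{err}^*_\varepsilon\le\mathsf{err}^{\rm lin}_\varepsilon\le\tfrac12.$$

## 3 Lower-bounds from a single perturbation

### 3.1 Overlap of translates

Let $X'$ be an independent copy of $X$, and define
$$\Lambda(\theta)=\log\mathbb E\,e^{\theta\cdot(X-X')},\qquad J(v)=\sup_\theta\{\theta\cdot v-\Lambda(\theta)\}.$$
The exponent $J(v)$ measures how well *linear* statistics separate $X$ from $X+v$. Since $X-X'$ is symmetric and $\cosh\sqrt{\cdot}$ is convex,
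$$\Lambda(\theta)\ge\log\cosh(\sqrt2\,|\theta|_\Sigma)\ge\sqrt2\,|\theta|_\Sigma-\log2.\tag{2}$$

**Theorem 1 (Overlap of translates).** *For every $v\in\mathbb R^d$ and $\eta\in(0,1)$,*
$$\log\frac1{\omega_X((1-\eta)v)}\le CJ(v)+\frac C\eta\log^4\!\Big(\frac{2d}\eta\Big)\sqrt{d\,(1+J(v))}.$$

The main step of the proof is in Section 4, and the proof is completed in Appendix B.4.

### 3.2 A bound from means and covariance

Define the residual margin $\Delta_\varepsilon=\min_{\|z\|\le2\varepsilon}|\mu-z|_{\Sigma^{-1}}$.

**Theorem 2 (The curse of log-concave noise).** *If $\Delta_\varepsilon\le1$, then*
$$\mathsf{err}^*_\varepsilon(X)\ge\mathsf{err}^{\rm univ}_\varepsilon(X)\ge\tfrac12\exp\!\big(-C\sqrt d\,\log^4(2d)\,\Delta_\varepsilon\big).$$

*Proof.* If $|u|_{\Sigma^{-1}}=1$, then $J(\sqrt2u)\le\log2$ by (2). Theorem 1 with $1-\eta=1/\sqrt2$ gives $\omega_X(u)\ge\exp(-C\sqrt d\log^4(2d))$. By log-concavity, $\omega_X(\Delta u)\ge\omega_X(u)^\Delta$ for $\Delta\in[0,1]$. Apply this to $\mu-z$, where $z$ attains $\Delta_\varepsilon$. ∎

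The perturbation in this proof is computed from $\mu$ and $\Sigma$ by a convex program. Some upper limit on $\Delta_\varepsilon$ is necessary, since compactly supported classes eventually become disjoint.

For a convex body $K$ whose uniform distribution is isotropic, the proof gives
$$\mathrm{vol}(K\cap(K+v))\ge e^{-C\sqrt d\log^4(2d)\,|v|}\,\mathrm{vol}(K)\qquad\text{for all }|v|\le1.$$

### 3.3 The price of universality

**Theorem 3 (Price of universality).** *Let $\eta\in(0,1]$. Suppose that $\mathsf{err}^{\rm lin}_\varepsilon(X)\ge e^{-\ell}$, which holds in particular if $\mathsf{err}^*_\varepsilon(X)\ge e^{-\ell}$. Then, with the same $\mu$ and $\varepsilon$,*
$$\mathsf{err}^{\rm univ}_\varepsilon((1+\eta)X)\ge\exp\Big(-C\ell-\frac C\eta\log^4\!\Big(\frac{2d}\eta\Big)\sqrt{d\ell}\Big).$$

*Proof.* Fix $\theta$ with $\Lambda(\theta)<\infty$, and predict class 2 when $\theta\cdot x>b$. By Markov's inequality, the adversarial errors on the two classes are at most
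$$e^{\theta\cdot\mu_1+\varepsilon\|\theta\|_*-b}\,\mathbb Ee^{\theta\cdot X}\qquad\text{and}\qquad e^{b-\theta\cdot\mu_2+\varepsilon\|\theta\|_*}\,\mathbb Ee^{-\theta\cdot X}.$$
Choosing $b$ to equalize them shows that $\theta\cdot\mu-2\varepsilon\|\theta\|_*-\Lambda(\theta)\le2\ell$.

By Sion's minimax theorem, some $z$ with $\|z\|\le2\varepsilon$ has $J(\mu-z)\le2\ell$. Moreover,
$$\omega_{(1+\eta)X}(v)=\omega_X\big(v/(1+\eta)\big)\ge\omega_X((1-\eta/2)v).$$
Apply Theorem 1 to $v=\mu-z$, and use $\ell\ge\log2$. ∎

The contrapositive is a guarantee for linear classifiers. If some classifier has adversarial error $e^{-p}$ under noise $2X$, then under noise $X$ the optimal linear error exponent is at least $c\min\{p,\ p^2/(d\log^8(2d))\}$.

### 3.4 Case study: exponential features

**Proposition 4 (Optimality of the exponents).** *Let $d\ge1$.*

*(a) For every norm, $\varepsilon\ge0$, $\Delta>0$ and $\gamma\in(0,1)$, there is a problem with $\Delta_\varepsilon\le\Delta$ and $\mathsf{err}^*_\varepsilon(X)\le\frac12e^{-\gamma\sqrt d\,\Delta}$.*

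*(b) For every norm, $\varepsilon>0$ and $\ell\ge1$, there is a problem with $\mathsf{err}^*_\varepsilon(X)\ge e^{-C\ell}$ and $\mathsf{err}^{\rm univ}_\varepsilon((1+\eta)X)\le e^{-\sqrt{d\ell}/2}$ for all $\eta\in[0,1]$.*

*(c) For i.i.d. standard exponential features, $\mu=(1,\dots,1)/\sqrt d$, and Euclidean attacks with $\varepsilon=2/5$,*
$$\mathsf{err}^*_\varepsilon(X)\ge\frac38-\frac7d,\qquad\mathsf{err}^{\rm univ}_\varepsilon(X)\le\frac12e^{-\sqrt d/5}.$$

*Proof.* Let $Y$ have i.i.d. standard exponential coordinates. Then
$$\omega_Y(y)\le\mathbb P(Y_i\ge y_i\text{ for all }i)\le e^{-\sum_iy_i}.\tag{3}$$
Fix vectors $a,u$ with $\|a\|_*=\|u\|=a\cdot u=1$.

(a) Take a basis $a_1,\dots,a_d$ and put $r=\gamma\Delta/\sqrt d$. Define $X$ by $a_i\cdot X=Y_i$. Let $\mu_1=0$ and $a_i\cdot\mu_2=2\varepsilon\|a_i\|_*+r$.

Predict class 2 when $a_i\cdot x\ge\varepsilon\|a_i\|_*+r$ for all $i$. Class 2 is never misclassified under attack. Class 1 is misclassified only if all $Y_i\ge r$, which has probability $e^{-rd}$.

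Here $|v|^2_{\Sigma^{-1}}=\sum_i(a_i\cdot v)^2$. As all $a_i\to a$, we get $|\mu-2\varepsilon u|_{\Sigma^{-1}}\to\gamma\Delta$, so eventually $\Delta_\varepsilon\le\Delta$.

(b) Let $R$ be a linear map onto $a^\perp$ with kernel spanned by $(1,\dots,1)$. For $\zeta>0$ and $t=\sqrt{d\ell}$, set
$$X=\Big(\sum_iY_i\Big)u+\zeta RY,\qquad\mu=(2\varepsilon+t)u.$$
Then $X$ is an invertible linear image of $Y$, and $a\cdot X=\sum_iY_i$. Every admissible $z$ has $a\cdot(\mu-z)\ge t$, so (3) gives the upper-bound.

Put $t'=t+\min\{\varepsilon,1\}$. The density $q$ of $\sum_iY_i$ decreases on $[d,\infty)$, and $q(d+x)\ge cd^{-1/2}e^{-x/d-x^2/(2d)}$ for $x\ge0$. We can therefore couple two copies $Y,Y'$ so that $\sum_i(Y_i-Y'_i)=t'$ with probability at least $\int_{d+t'}^\infty q\ge e^{-C\ell}$.

Use $Y$ for class 1 and $Y'$ for class 2. On the above event,
$$X_2-X_1=(2\varepsilon-\min\{\varepsilon,1\})u+\zeta R(Y'-Y).$$
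For small $\zeta$, this has norm at most $2\varepsilon$ with conditional probability at least $1/2$. Now use (1).

(c) The upper-bound follows from (3). For the lower-bound, let $Z=(1+\frac1{2\sqrt d})Y$. Its Kullback–Leibler divergence from $Y$ is at most $1/8$, so $\mathsf{TV}(Z,Y)\le1/4$.

The variable $|Y+\mu-Z|^2=\frac1d\sum_i(1-Y_i/2)^2$ has mean $1/2$ and variance $1/(4d)$. It exceeds $(4/5)^2$ with probability at most $13/d$. Couple $Z$ maximally with class 1 and use (1). ∎

## 4 A comparison principle for free energies

Since $\log\omega_X$ is concave, its slope at the origin gives no lower-bound on $\omega_X$. Further out, the common part of the two translates may have much smaller covariance than $X$. We handle this by adding a Gaussian confinement and following the problem as the confinement grows.

### 4.1 Free energies

In this section $V$ is smooth and $I\preceq D^2V\preceq\beta I$. Put
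$$U_w(x)=\tfrac12\big(V(x+w)+V(x-w)\big),\qquad F_w(x)=\tfrac12\big(V(x+w)-V(x-w)\big).$$
For a matrix $P\succeq0$, define
$$\mathcal L(\theta,w)=\log\int e^{\theta\cdot x-U_w(x)-|x|_P^2/2}dx,\qquad\Psi_P(m,w)=\sup_\theta\{\theta\cdot m-\mathcal L(\theta,w)\}-\tfrac12|m|_P^2.$$
The supremum is attained at a unique $\theta$, and $\Psi$ is smooth in $(P,m,w)$.

Let $\nu_{P,m,w}$ be the probability measure proportional to the integrand at this $\theta$. Its mean is $m$. Let $A$ be its covariance, and let $N=\int\nabla F_w(x)(x-m)^Td\nu_{P,m,w}$.

With $\mathsf H$ denoting differential entropy, the Gibbs variational principle gives
$$\Psi_P(m,w)=\min_{\mathbb EZ=0}\Big\{\mathbb E\big[U_w(m+Z)+\tfrac12|Z|_P^2\big]-\mathsf H(Z)\Big\},\tag{4}$$
attained when $m+Z\sim\nu_{P,m,w}$. Taylor's formula in (4) yields
$$\tfrac12\log\det\frac{P+I}{2\pi}\le\Psi_P(m,w)-U_w(m)\le\tfrac12\log\det\frac{P+\beta I}{2\pi}.\tag{5}$$
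The Brascamp–Lieb and Cramér–Rao inequalities give
$$P+I\preceq A^{-1}\preceq P+\beta I.\tag{6}$$

We have $\mathcal L_{\theta\theta}=A$ and $\mathcal L_{w\theta}=-N$, while $\mathcal L_{ww}\preceq0$ by Prékopa's theorem. Differentiating the Legendre transform gives
$$\partial_P\Psi=\tfrac12A,\qquad D_m^2\Psi=A^{-1}-P,\qquad\frac{d^2}{dr^2}\Big|_{r=0}\Psi_P(m+ra,w+rb)\ge|a+N^Tb|^2_{A^{-1}}-|a|_P^2.\tag{7}$$

Write $\Phi_P(m)=\Psi_P(m,0)$, and let $B(m)$ be the covariance of $\nu_{P,m,0}$. By (6) and (7), $I\preceq D^2\Phi_P\preceq\beta I$. The *deficit* is
$$\delta_P(m,w)=\tfrac12\big(\Phi_P(m+w)+\Phi_P(m-w)\big)-\Phi_P(m)\ge0.$$

### 4.2 Three estimates

The following lemmas hold for all $P\succeq0$ and all $m,w$. They are proved in Appendix B.

**Lemma 5 (Mixed derivative).** $\|A^{1/2}NA^{-1/2}\|_F\le C\sqrt d\log(2d)$.

**Lemma 6 (Stability of covariances).** *For either sign,*
$$\big\|\log\big(B(m)^{-1/2}B(m\pm w)B(m)^{-1/2}\big)\big\|_F^2\le C\log(1+\beta)\,\delta_P(m,w).$$

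**Lemma 7 (Collapsed directions).** *Let $L\ge1$, and let $k$ be the number of eigenvalues of $B(m)^{-1}A$ smaller than $L^{-2}$. Then $w\cdot\nabla_w\Psi_P(m,w)\ge k(cL-1)$.*

### 4.3 The comparison

**Theorem 8 (Comparison principle).** *Let $T=\log(3d\beta)$ and $\eta\in(0,1/2]$. For all $m,w$, with $\delta=\delta_0(m,w)$,*
$$\Psi_0(m,(1-\eta)w)\le\Phi_0(m)+3\delta+1+C\eta^{-1}T^{7/2}\sqrt{d\delta}.$$

*Proof.* Fix $\lambda_0\ge1$. Let $K>0$, and then $\zeta\in(0,1]$, be chosen below. For $t\in[0,T]$ put
$$s(t)=1-\eta+\eta t/T,\qquad\lambda(t)=\lambda_0(2-t/T).$$
On the domain $(e^t-1)I\preceq P\preceq\beta(e^t-1)I$, consider
$$G(t,P,m,w)=\Psi_P(m,s(t)w)-\Phi_P(m)-(1+\lambda(t))\,\delta_P(m,w)+Kt-\tfrac\zeta2(|m|^2+|w|^2).$$
Since $U_{sw}\le U_w$ and $\delta_P\ge0$, (5) gives
$$G\le\tfrac12d\beta e^{-t}+Kt-\tfrac\zeta2(|m|^2+|w|^2).\tag{8}$$
The pairs $(t,P)$ range over a compact set, so $G$ attains its maximum. We claim that it does so only at $t=T$.

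Suppose that a maximizer has $t<T$. At this point, let $A,N$ be the matrices of $\nu_{P,m,sw}$, and set
$$B_0=B(m),\qquad B_\pm=B(m\pm w),\qquad\bar B=\tfrac12(B_++B_-),\qquad E=\tfrac12(B_+-B_-),$$
$$M=(1+\lambda)\bar B-\lambda B_0-A.$$
By (7), $\partial_PG=-M/2$.

**Step 1: the second-order condition.** The Hessian of $G$ in $(m,w)$ is nonpositive. Using (7), $P\succeq0$ and $B_\pm\preceq I$, we obtain for all $a,b$
$$|a+sN^Tb|^2_{A^{-1}}+\lambda|a|^2_{B_0^{-1}}\le\frac{1+\lambda+\zeta}2\Big(|a+b|^2_{B_+^{-1}}+|a-b|^2_{B_-^{-1}}\Big).$$
Take $a=\bar Bx$ and $b=Ex$. The right side becomes $(1+\lambda+\zeta)\,x^T\bar Bx$.

Dropping the first term on the left gives $\bar B\preceq(1+2/\lambda)B_0$. Hence
$$\bar B\preceq3B_0,\qquad M\preceq5B_0-A.\tag{9}$$
Applying instead $|y|^2_{Q^{-1}}\ge2x\cdot y-|x|_Q^2$ to both terms on the left gives
$$x^TMx\le-2s\,(Nx)\cdot(Ex)+3\zeta\,x^TB_0x.\tag{10}$$

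**Step 2: a trace bound.** For this step only, change coordinates so that $B_0=I$. The norms in Lemmas 5 and 6 are unaffected. By (9), $B_\pm\preceq6I$. Since $|y-1|\le6|\log y|$ on $(0,6]$, Lemma 6 gives $\|E\|_F\le C\sqrt{T\delta_P}$.

Let $L=C_1T/\eta$, with $C_1\ge1$ so large that $cL-1\ge3T/\eta$ in Lemma 7. Let $\pi$ be the spectral projection of $A$ onto eigenvalues below $L^{-2}$, and let $k$ be its rank. Split $\mathbb R^d$ into three orthogonal subspaces:

- $S_1$ is spanned by the eigenvectors of $A$ with eigenvalue above $5$;
- $S_2=S_1^\perp\cap\ker(\pi E)$;
- $S_3=(S_1\oplus S_2)^\perp$, which has dimension at most $k$.

By (9), the trace of $M$ over $S_1$ is nonpositive, and its trace over $S_3$ is at most $5k$. For $x\in S_2$, write
$$(Nx)\cdot(Ex)=\big(A^{1/2}NA^{-1/2}\,A^{1/2}x\big)\cdot\big(A^{-1/2}Ex\big).$$
On $S_2$ we have $|A^{1/2}x|\le\sqrt5\,|x|$ and $|A^{-1/2}Ex|\le L|Ex|$. Sum (10) over an orthonormal basis of $S_2$, and use Cauchy–Schwarz and Lemma 5. In the original coordinates, the result is
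$$\tfrac12\mathrm{tr}(B_0^{-1}M)\le3k+C_2\eta^{-1}T^{5/2}\sqrt{d\delta_P}+2\zeta d.\tag{11}$$

**Step 3: moving forward in time.** By (6), the curve
$$r\mapsto\big(t+\log(1+r),\ P+rB_0^{-1},\ m,\ w\big)$$
stays in the domain for small $r\ge0$. The derivative of $G$ along it at $r=0$ is
$$\frac\eta{sT}\,(sw)\cdot(\nabla_w\Psi_P)(m,sw)+\frac{\lambda_0}T\delta_P+K-\tfrac12\mathrm{tr}(B_0^{-1}M).$$
The first term is at least $3k$, by Lemma 7. Choose $K=C_2^2\eta^{-2}T^6d/\lambda_0$, so that
$$C_2\eta^{-1}T^{5/2}\sqrt{d\delta_P}\le\lambda_0\delta_P/T+K/4.$$
By (11), the derivative is at least $3K/4-2\zeta d$. This is positive for all small $\zeta$, which contradicts maximality and proves the claim.

By (8), the maximum of $G$ is therefore at most $KT+1$. Evaluate $G$ at $t=0$, $P=0$ and any $(m,w)$, and let $\zeta\to0$:
$$\Psi_0(m,(1-\eta)w)-\Phi_0(m)\le(1+2\lambda_0)\delta+C_2^2\eta^{-2}T^7d/\lambda_0+1.$$
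Take $\lambda_0=1+\eta^{-1}T^{7/2}\sqrt{d/\delta}$, or let $\lambda_0\to\infty$ if $\delta=0$. ∎

## 5 Concluding remarks

For log-concave location problems with constant residual margin at most one, the largest possible adversarial error exponent is $\sqrt d$, up to logarithmic factors. The translation bound certifies this worst-case rate. On an individual problem it can still be far from the truth: an exponent $\ell\le d$ can become $\sqrt{d\ell}$, and Theorem 3 shows that this is essentially the largest loss.

We do not know whether the logarithmic factors can be removed, or whether Theorem 3 holds without increasing the noise.

## A Recap of main results and quoted tools

Theorems 2 and 3 were deduced from Theorem 1, and Theorem 8 from Lemmas 5–7. It remains to prove these lemmas and to deduce Theorem 1 from Theorem 8.

Call a probability measure $\nu\propto e^{-U}$ *regular* if $U$ is smooth and $D^2U$ lies between two positive multiples of $I$. Repeated indices are summed. Let $\partial_j^*=\partial_jU-\partial_j$ be the adjoint of $\partial_j$ in $L^2(\nu)$, and let $\nabla^*W=\partial_j^*W_j$. For smooth compactly supported vector fields, Bochner's identity reads
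$$\mathbb E(\nabla^*W)^2=\mathbb E\,\mathrm{tr}\big((DW)^2\big)+\mathbb E\,|W|^2_{D^2U}.\tag{12}$$

We use the following results.

**(K) The KLS theorem** (Bizeul et al., 2026). Isotropic log-concave measures satisfy $\mathrm{Var}\,g\le C\,\mathbb E|\nabla g|^2$ for all locally Lipschitz $g$.

**(S) The slicing theorem** (Klartag and Lehec, 2025). An isotropic log-concave density on $\mathbb R^k$ is at most $C^k$.

**(D) A density estimate** (Lovász and Vempala, 2007, Theorem 5.14). An isotropic log-concave density $f$ on $\mathbb R^d$ satisfies $f(x)\ge e^{-Cd}\sup f$ for $|x|\le1/9$.

**(M) Moment coordinates** (Liu et al., 2026, Lemmas 3.1–3.2 and Eqs. (3.2)–(3.4), building on Cordero-Erausquin and Klartag, 2015, Fathi, 2019, and OpenAI, 2026). Let $\nu$ be regular and centered.

- There is a smooth $\varphi$ with bounded, positive definite Hessian such that $z\mapsto x=\nabla\varphi(z)$ is a diffeomorphism of $\mathbb R^d$ pushing $e^{-\varphi}dz$ to $\nu$.
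- The matrix $\tau(x)=D^2\varphi(z)$ satisfies $\partial_j^*\tau_{ij}=x_i$.
- For $u\in C_c^\infty$, put $H=D_x^2u$ and $W_i=\partial_j^*(\tau H\tau)_{ij}$. Then $W$ is a gradient in the variable $z$.
- The functions $\nabla^*W$ so obtained are dense in the orthogonal complement of the affine functions in $L^2(\nu)$.

Replacing (K) and (S) by the logarithmic bounds of Klartag (2023) would only change the powers of the logarithms in our results.

## B Proofs of the lemmas and of Theorem 1

### B.1 Proof of Lemma 6

We start with a variant of a standard Bochner argument; compare Klartag (2023).

**Lemma 9 (Third moments).** *Let $Y$ have a regular isotropic law with $D^2U\succeq P\succeq0$. Then for every $w$,*
$$\|\mathbb E[(w\cdot Y)YY^T]\|_F^2\le C\big(|w|^2-|w|_P^2\big).$$

*Proof.* The functions $g=\nabla^*\nabla u$ with $u\in C_c^\infty$ are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin et al., 2004). Let $g\to w\cdot Y$ in $L^2$. Then $\mathbb E\nabla u=\mathbb E[gY]\to w$. By (12) and Jensen's inequality,
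$$\mathbb E\|D^2u\|_F^2\le\mathbb Eg^2-|\mathbb E\nabla u|_P^2\longrightarrow|w|^2-|w|_P^2.$$
For symmetric $Q$, Cauchy–Schwarz and (K) give
$$\mathbb E[g\,Y^TQY]=2\,\mathbb E[(\nabla u-\mathbb E\nabla u)\cdot QY]\le C\|Q\|_F\big(\mathbb E\|D^2u\|_F^2\big)^{1/2}.$$
Pass to the limit and optimize over $Q$. ∎

*Proof of Lemma 6.* Put $\phi(r)=\Phi_P(m+rw)$ and $B_r=B(m+rw)$. The measures $\nu_{P,m+rw,0}$ are exponential tilts of one measure, with $\theta'(r)=B_r^{-1}w$. Thus $B_r'=\mathbb E[(B_r^{-1}w\cdot Z)ZZ^T]$, where $Z$ is the centered variable. Lemma 9, applied to $B_r^{-1/2}Z$, gives
$$\|B_r^{-1/2}B_r'B_r^{-1/2}\|_F^2\le C\,w^T(B_r^{-1}-P)w=C\phi''(r).$$
The left side is the squared speed of $B_r$ in the affine-invariant metric on positive matrices. The distance between $Q$ and $R$ in this metric is $\|\log(Q^{-1/2}RQ^{-1/2})\|_F$ (Bhatia, 2007, Chapter 6). So it suffices to bound $\int_{-1}^1\sqrt{\phi''}$.

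We have $\phi''\le\beta|w|^2$ and $2\delta_P=\int_{-1}^1(1-|r|)\phi''\,dr\ge|w|^2$. Hence
$$\Big(\int_{-1}^1\sqrt{\phi''}\Big)^2\le\int_{-1}^1\big(1-|r|+\beta^{-1}\big)\phi''\,dr\cdot\int_{-1}^1\frac{dr}{1-|r|+\beta^{-1}}\le6\delta_P\cdot2\log(1+\beta).\qquad∎$$

### B.2 Proof of Lemma 7

Choose coordinates in which $B(m)=I$ and $A$ is diagonal, with its $k$ small eigenvalues first. Let $Z$ and $Z_0$ be the minimizers in (4) at $(m,w)$ and at $(m,0)$. Let $S$ be the Knothe map from $Z$ to $Z_0$, and put $\rho_i=\partial_iS_i(Z)>0$.

The function $g(z,w)=U_w(m+z)+\frac12|z|_P^2$ is jointly convex, so
$$g(S(Z),0)\ge g(Z,w)+\nabla_zg(Z,w)\cdot(S(Z)-Z)-w\cdot\nabla_wg(Z,w).$$
We take expectations. Up to a constant vector, $\nabla_zg$ is minus the gradient of the log-density of $Z$, and $S(Z)-Z$ is centered. Integration by parts therefore shows that the middle term has mean $\sum_i\mathbb E(\rho_i-1)$. Cutoffs justify this, since $\rho_i>0$ and both $S(Z)$ and $\nabla_zg$ are square integrable. Also $\mathbb E\nabla_wg=\nabla_w\Psi_P(m,w)$.

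The change of variables formula gives $\mathsf H(Z_0)-\mathsf H(Z)=\sum_i\mathbb E\log\rho_i$. Finally, $V\le U_w$ implies $\Psi_P(m,0)\le\Psi_P(m,w)$. Together with (4), these facts yield
$$w\cdot\nabla_w\Psi_P(m,w)\ge\sum_{i=1}^d\mathbb E(\rho_i-1-\log\rho_i)\ge\sum_{i=1}^k\mathbb E(\rho_i/2-1).$$

This settles the case $k=0$. For $k\ge1$, triangularity shows that $\sum_{i\le k}\mathbb E\log\rho_i$ is the difference between the entropies of the first $k$ coordinates of $Z_0$ and of $Z$. The former is at least $-Ck$, by (S). The latter is at most $\frac k2\log(2\pi eL^{-2})$, by comparison with a Gaussian. Jensen's inequality now gives $\sum_{i\le k}\mathbb E\rho_i\ge ckL$. ∎

### B.3 Proof of Lemma 5

The next lemma is a consequence of the tensor estimate of OpenAI (2026), as used without symmetry by Liu et al. (2026). Step 1 rederives that estimate for completeness.

**Lemma 10.** *Let $\nu\propto e^{-U}$ be regular, with covariance $A$. Let $F$ be smooth, with $-D^2U\preceq D^2F\preceq D^2U$. Let $F^\circ$ be $F$ minus its $L^2(\nu)$-projection onto affine functions. Then*
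$$\mathbb E(F^\circ)^2\le d,\qquad|\mathbb E\nabla F|_A\le\sqrt d+\sqrt{\mathrm{Var}\,F}.$$

*Proof.* We may assume that $\nu$ is isotropic. Take $u,H,W$ as in (M), and put
$$g=\nabla^*W,\qquad R=\mathbb E\,\mathrm{tr}(D^2U\,\tau H\tau H\tau).$$

**Step 1: $R\le\mathbb E\,\mathrm{tr}((DW)^2)$.** Write $D_a=\partial/\partial z_a=\tau_{aj}\partial_j$, whose adjoint is $D_a^*=x_a-D_a$. Then
$$W_b=\partial_l^*(\tau H\tau)_{bl}=D_c^*(\tau H)_{bc},\qquad[\partial_j,\partial_l^*]=\partial_{jl}U,\qquad[D_a,D_c^*]=\tau_{ac}.$$
Let $S_{ab}=D_aW_b$, which is symmetric by (M). Integrating by parts with each expression for $W$ gives
$$\mathbb E\,\mathrm{tr}(HS)=R+\mathbb E\big[\partial_l(H\tau)_{bj}\,\partial_j(\tau H\tau)_{bl}\big],$$
$$\mathbb E\,\mathrm{tr}(HS)=\mathbb E\,\mathrm{tr}(H\tau H\tau)+\mathbb E\big[D_cH_{ab}\,D_a(\tau H)_{bc}\big].$$

Both bracketed scalars are invariant under dual linear changes of $x$ and $z$. So we may evaluate them at a given point assuming $\tau=I$ there. Put
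$$\mathcal T_{bjl}=\partial_{bjl}u,\qquad\mathcal B_{bjl}=H_{bc}\,D_cD_jD_l\varphi,$$
and let $\bar{\mathcal B}$ be the full symmetrization of $\mathcal B$. As $\mathcal B$ is symmetric in its last two indices, $\mathcal B_{bjl}\mathcal B_{lbj}=\frac12(3|\bar{\mathcal B}|^2-|\mathcal B|^2)$. The two brackets therefore sum to
$$(\mathcal T_{bjl}+\mathcal B_{bjl})(\mathcal T_{bjl}+\mathcal B_{bjl}+\mathcal B_{lbj})+\mathcal T_{abc}(\mathcal T_{abc}+\mathcal B_{cab})=2|\mathcal T+\bar{\mathcal B}|^2+\tfrac12|\mathcal B-\bar{\mathcal B}|^2\ge0.$$
Consequently,
$$\mathbb E\,\mathrm{tr}((DW)^2)=\mathbb E\|\tau^{-1/2}S\tau^{-1/2}\|_F^2\ge2\,\mathbb E\,\mathrm{tr}(HS)-\mathbb E\,\mathrm{tr}(H\tau H\tau)\ge R.$$

**Step 2: testing against $F$.** Two integrations by parts give $\mathbb E[Fg]=\mathbb E\,\mathrm{tr}(D^2F\,\tau H\tau)$. Write $D^2F=(D^2U)^{1/2}Q(D^2U)^{1/2}$ with $\|Q\|_{\rm op}\le1$. By (M), $\mathbb E\,\mathrm{tr}(\tau D^2U)=\mathbb E[x\cdot\nabla U]=d$. Cauchy–Schwarz, Step 1 and (12) now give
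$$(\mathbb E[Fg])^2\le dR\le d\,\big(\mathbb Eg^2-\mathbb E|W|^2_{D^2U}\big).\tag{13}$$
Letting $g\to F^\circ$ in $L^2$ proves the first claim.

For a fixed vector $v$, we have $\mathbb E[W^TD^2U\,v]=\mathbb E[g\,\partial_vU]$ and $\mathbb E|v|^2_{D^2U}=\mathbb E(\partial_vU)^2$. Expanding $|W-v|^2_{D^2U}\ge0$ shows that the right side of (13) is at most $d\,\mathbb E(g-\partial_vU)^2$.

The function $\partial_vU-v\cdot x$ is orthogonal to affine functions, so we may let $g$ converge to it. This gives
$$|v\cdot\mathbb E\nabla F-\mathrm{Cov}(F,v\cdot x)|\le\sqrt d\,|v|,$$
which implies the second claim. ∎

*Proof of Lemma 5.* The measure $\nu=\nu_{P,m,w}$ and the function $F=F_w$ satisfy the hypotheses of Lemma 10. Make $\nu$ isotropic and subtract an affine function from $F$, so that $\mathbb EF^2\le d$. We must bound $\|N\|_F$.

Run the stochastic localization of Eldan (2013). This is the process $\nu_t\propto e^{\theta_t\cdot x-|x|_{Q_t}^2/2}\nu$, with mean $m_t$ and covariance $A_t$, where
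$$dQ_t=A_t^{-1}dt,\qquad d\theta_t=A_t^{-1/2}d\xi_t+A_t^{-1}m_t\,dt,\qquad Q_0=0,\quad\theta_0=0,$$
and $\xi$ is a Brownian motion. For $\psi$ of polynomial growth,
$$d\,\mathbb E_{\nu_t}\psi=\mathrm{Cov}_{\nu_t}(\psi,x)\,A_t^{-1/2}d\xi_t.$$

Put $g_t=\mathbb E_{\nu_t}\nabla F$ and $N_t=\mathrm{Cov}_{\nu_t}(\nabla F,x)$. Regularity, the covariance bounds used in (6), and Gronwall's lemma bound $A_t$, $A_t^{-1}$ and $N_t$ deterministically on finite time intervals. So the process does not explode.

By Itô's formula, $N_t$ has drift $-N_t\,dt$, whence $\mathbb EN_t=e^{-t}N$. The law of total covariance then gives
$$\mathbb E[g_tm_t^T]=(1-e^{-t})N.\tag{14}$$
Lemma 10 applies to $F$ under each $\nu_t$, and $\mathbb E\,\mathrm{Var}_{\nu_t}F\le d$. Hence
$$\mathbb E|g_t|^2_{A_t}\le4d.\tag{15}$$

Next, with $y=A_t^{-1/2}(x-m_t)$ and $K_j=\mathbb E_{\nu_t}[y_j\,yy^T]$,
$$dA_t=-A_t\,dt+\sum_jA_t^{1/2}K_jA_t^{1/2}d\xi_t^j.$$
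Lemma 9 and the symmetry of third moments give $\sum_jK_j^2\preceq CI$.

Let $p\ge1$ be an integer, and work in an eigenbasis of $A_t$ with eigenvalues $\alpha_i$. The drift of $\mathrm{tr}A_t^{-p}$ is
$$p\,\mathrm{tr}A_t^{-p}+\frac p2\sum_{j,i,l}\sum_{r=0}^p\alpha_i^{-r}\alpha_l^{-(p-r)}(K_j)_{il}^2\le Cp^2\,\mathrm{tr}A_t^{-p}.$$
Here we bounded the sum over $r$ by $\frac{p+1}2(\alpha_i^{-p}+\alpha_l^{-p})$. Thus $\mathbb E\,\mathrm{tr}A_t^{-p}\le de^{Cp^2t}$. Taking $p=\lceil\log(3d)\rceil\ge2$ and $t=1/p$ gives $\mathbb E\|A_t^{-1}\|_{\rm op}^2\le C$.

For any matrix $Q$, Jensen's inequality and Borell's lemma give $\mathbb E|Qm_t|^4\le\mathbb E_\nu|Qx|^4\le C\|Q\|_F^4$. By (14), (15) and Hölder's inequality,
$$(1-e^{-t})\,\mathrm{tr}(N^TQ)\le\big(\mathbb E|g_t|_{A_t}^2\big)^{1/2}\big(\mathbb E\|A_t^{-1}\|_{\rm op}^2\big)^{1/4}\big(\mathbb E|Qm_t|^4\big)^{1/4}\le C\sqrt d\,\|Q\|_F.$$
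Take $Q=N$. ∎

### B.4 Proof of Theorem 1

By affine invariance we may assume that $X$ is isotropic. We may also assume $J:=J(v)<\infty$. Put $\alpha=\eta/3$ and $n=2d(1+J)/\eta\ge2$.

**Step 1: two tilts.** The function $(1-\alpha)\theta\cdot v-\Lambda(\theta)$ is upper semicontinuous and at most $J-\alpha\Lambda(\theta)$. By (2), it attains its maximum at some $\theta$. The domain of $\Lambda$ is open, because integrable log-concave functions decay exponentially. So $\theta$ is a stationary point.

Let $X_\pm$ have densities proportional to $e^{\pm\theta\cdot x}f(x)$. Stationarity gives
$$\mathbb EX_+-\mathbb EX_-=(1-\alpha)v,\qquad\mathsf{KL}(X_+\|X)+\mathsf{KL}(X_-\|X)\le J.$$
By Borell's lemma, $\mathbb Ee^{c|X|/\sqrt d}\le2$. The Donsker–Varadhan inequality then gives $\mathbb E|X_\pm|\le C\sqrt d(1+J)$. Since $X_\pm$ are log-concave, Borell's lemma also gives $\mathbb E|X_\pm|^2\le Cd(1+J)^2$.

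**Step 2: regularization.** Let $\sigma=n^{-C_0}$, with $C_0\ge4$ to be fixed below. Let $f_\sigma$ be the density of $X+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. Put
$$V(x)=-\log f_\sigma(x)+\tfrac\kappa2|x|^2,\qquad\kappa=\frac c{d(1+J)^2},$$
with $c$ so small that $\frac\kappa2\mathbb E|X_\pm+\sigma\xi|^2\le1$.

Then $\kappa I\preceq D^2V\preceq(\kappa+\sigma^{-2})I$. After rescaling space, Theorem 8 applies with $\beta=1+1/(\kappa\sigma^2)$, so that $T\le CC_0\log n$.

Define $m,w$ by $m\pm w=\mathbb EX_\pm$. Use the centered versions of $X_\pm+\sigma\xi$ in (4). By data processing,
$$\Phi_0(m)+\delta_0(m,w)=\tfrac12\big(\Phi_0(m+w)+\Phi_0(m-w)\big)\le J/2+1.$$
Taking $\theta=0$ in the definition of $\Psi_0$ shows that, for every $w'$,
$$e^{-\Psi_0(m,w')}\le\int e^{-U_{w'}}\le\int\sqrt{f_\sigma(x)f_\sigma(x-2w')}\,dx.$$
In particular $\Phi_0(m)\ge0$, so $\delta_0(m,w)\le J/2+1$.

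Any two probability densities $p,q$ satisfy $\int\min\{p,q\}\ge\frac12(\int\sqrt{pq})^2$. With $v'=(1-\alpha)^2v$, Theorem 8 therefore gives
$$\omega_{X+\sigma\xi}(v')\ge\tfrac12e^{-2R},\qquad R:=\tfrac32J+4+C\eta^{-1}(C_0\log n)^{7/2}\sqrt{d(1+J)}.\tag{16}$$

**Step 3: removing the smoothing.** Let $\rho=\alpha/d$. For $|y|\le\rho/9$, log-concavity and (D) give
$$f((1-\rho)x)\ge f(x-y)^{1-\rho}f\big((1-\rho)y/\rho\big)^\rho\ge e^{-Cd\rho}f(x-y)\ge c\,f(x-y).$$
Thus $f_\sigma(x)\le Cf((1-\rho)x)+r(x)$, where $r\ge0$ and
$$\int r=\mathbb P(\sigma|\xi|>\rho/9)\le2d\exp(-c\,n^{2C_0-3}).$$
Since $(1-\rho)^{-d}\le3/2$, it follows that
$$\omega_{X+\sigma\xi}(v')\le C\,\omega_X((1-\rho)v')+2\int r.$$

We have $R\le CC_0^4n^3$, so a large absolute constant $C_0$ ensures $2\int r\le\frac14e^{-2R}$. As $(1-\rho)(1-\alpha)^2\ge1-\eta$, (16) yields
$$\omega_X((1-\eta)v)\ge c\,e^{-2R}.$$

Finally, if $J\le(2d/\eta)^6$, then $\log n\le C\log(2d/\eta)$. Otherwise the last term of $R$ is at most $CJ^{2/3}\log^4J\le CJ$. In both cases the theorem follows. ∎
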